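# COMPLETING A REDUCED FEATURE VECTOR TO A NEARLY SUFFICIENT STATISTIC

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider $m\ge2$ pattern classes in $R^n$. The class label $\theta$ equals $i$ with probability $\alpha_i>0$, and the measurement $X$ then has the normal density $f_i$ with mean $\mu_i$ and nonsingular covariance matrix $\Sigma_i$. A $k\times n$ matrix $B$ reduces $X$ to the feature vector $Y=BX$. With $\eta_i=P(\theta=i\mid X)$, put

$$PCC=E\max_i\eta_i,\qquad H=E\sum_i\eta_i^2,\qquad I=E\sum_i\eta_i\log(\eta_i/\alpha_i).\tag{1}$$

These are the Bayes probability of correct classification, Devijver's measure of separation [5], and the mutual information between $\theta$ and $X$. Define $PCC_B$, $H_B$, $I_B$ in the same way from $\eta_i^B=P(\theta=i\mid Y)$, and write $\Delta_B=PCC-PCC_B$. By Pinsker's inequality,

$$H-H_B=E|\eta-\eta^B|^2\le I-I_B .\tag{2}$$

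Both sides vanish exactly when $Y$ is sufficient.

Features are often selected to make $\Delta_B$ small [9] and then used for other purposes. Guseman, Peters and Swasdee [8] use them to estimate the mixture parameters. They bound the bias by $H-H_B$ and show that $\Delta_B=0$ implies sufficiency, tacitly assuming that every class is chosen somewhere. Related characterizations appear in [3], [4], [14] and [16]. These results concern exact equality, whereas a selected $B$ usually has a small positive loss.

We show that a small loss can be accompanied by a far larger loss of information, but that the excess is confined to $m-1$ directions. Two conditions will be used:

$$\int_{R_i}\alpha_if_i\ge\tau>0\ \text{ for all } i,\qquad R_i=\{x:\alpha_if_i(x)=\max_j\alpha_jf_j(x)\},\tag{3}$$

$$\Sigma_i\le\kappa\Sigma_j\ \text{ for all } i,j .\tag{4}$$

Condition (3) says that the Bayes rule recognizes each class with probability bounded below.

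Draw one vector $g$ from $N(0,\Sigma_1)$, and form $B^+$ by appending to $B$ the $m-1$ rows

$$g^T(\Sigma_i^{-1}-\Sigma_1^{-1}),\qquad i=2,\dots,m.\tag{5}$$

Up to sign and additive constants, the new features are the derivatives of the quadratic discriminant functions in the direction $g$. They do not depend on $B$, the means or the priors.

**Theorem 1:** There is an absolute constant $C_0$ with the following property. Assume (3) and (4). For each $B$ and each $\gamma\in(0,1)$, with probability at least $1-\gamma$ over $g$,

$$H-H_{B^+}\le I-I_{B^+}\le\gamma^{-2}(m\kappa/\tau)^{C_0}\,(PCC-PCC_B).\tag{6}$$

The constant does not depend on $n$, on $k$, or on how far apart the classes are. Without (4), a power law remains.

**Theorem 2:** Assume only (3). For each $B$ there is a matrix $B'$, obtained by appending at most $m-1$ rows to $B$, such that

$$I-I_{B'}\le C\,(PCC-PCC_B)^{\beta}.$$

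Here $\beta>0$ depends only on $m$, and $C$ only on $m$ and $\tau$.

The number $m-1$ is exact: with $m-2$ extra features no power law holds, even under (4). Section 3 proves this, and also that the linear rate in (6) is best possible. Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B.

## 2. APPLICATIONS

Let $p_i$ be the density of $Y$ in class $i$ and let $p=\sum\alpha_ip_i$. In [8], $\mu_i$ and $S_i=E(XX^T\mid\theta=i)$ are estimated by sample averages $\hat\mu_i,\hat S_i$ of $X$ and $XX^T$ weighted by $p_i(Y)/p(Y)$. It is shown there that

$$\text{bias}^2=\sum_i\alpha_i^2\big(\|E\hat\mu_i-\mu_i\|^2+\|E\hat S_i-S_i\|^2\big)\le K(H-H_B),$$

where $K=E\|X\|^2+E\|XX^T\|^2$. Whenever (6) holds, the estimators built on $B^+$ therefore have squared bias at most a constant times $K\Delta_B$. As in [8], this is a statement about population quantities. Errors in estimating the weights or the rows (5) are not included.

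The completed features also serve other decision problems. For any loss function of $\theta$ with values in $[0,1]$, replacing $X$ by $B^+X$ raises the Bayes risk by at most $((I-I_{B^+})/2)^{1/2}$. To see this, resample $X$ from its mixture distribution given $B^+X$, apply the original rule, and use Pinsker's inequality.

The last application concerns the choice of $B$. Standardize so that $\mu_1=0$ and $\Sigma_1=I_n$, and let

$$\Psi=[\,\mu_2,\dots,\mu_m,\ \Sigma_2-I_n,\dots,\Sigma_m-I_n\,].$$

The singular value method of [4] and [15], applied in these coordinates, takes as the rows of $B_r$ the first $r$ left singular vectors of $\Psi$ (all of them if $r\ge n$). Let $T_r$ be the sum of the squared singular values after the first $r$. Let $\Delta_k^*$ be the infimum of $\Delta_B$ over all $k\times n$ matrices.

**Theorem 3:** Assume (3), and suppose that the Kullback–Leibler divergences between distinct classes lie in $[J^{-1},J]$. Put $\psi(x)=x\log^3(2+1/x)$, $\psi(0)=0$. Then, with positive constants depending only on $m,\tau,J$,

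$$c\,T_{k+m-1}\le\Delta_k^*\le C\,\psi(T_k).$$

Moreover $B=B_{k+m-1}$ satisfies $I-I_B\le C\Delta_k^*$ and $\Delta_B\le C\psi(\Delta_k^*)$.

Under these hypotheses, one singular value decomposition with $m-1$ extra features matches the global optimum of the $PCC$ criterion, up to a constant and logarithmic factors in the loss.

## 3. EXAMPLES

In the following statements $B$ has one row, $\epsilon$ tends to zero, and $r$ is any fixed positive integer. The constants may depend on $m$ and $r$.

**Theorem 4:**

(a) For each $m$ there are mixtures satisfying (3) and (4) with fixed $\tau,\kappa$ such that $\Delta_B\le Ce^{-c/\epsilon^2}$, while $H-H_{B'}\ge c\epsilon^2$ for every $B'$ of rank at most $m-1$.

(b) For each $m$ there are mixtures satisfying (3) and (4) with fixed $\tau,\kappa$ such that $\Delta_B\le C\epsilon^2$, while $H-H_{B'}\ge c\epsilon^2$ for every $B'$ of rank at most $r$.

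(c) For $m=3$ and fixed $\tau$, if (4) is dropped, the infimum of $(H-H_{B'})/\Delta_B$ over $B'$ of rank at most $r$ can be arbitrarily large.

(d) If (3) is dropped, one can have $\Delta_B=0$ and $H-H_{B'}>0$ for every $B'$ of rank at most $r$.

**Proof:** Write $X=(Y,Z)$ with $Y=BX$ scalar. If $B'e=0$, then $\eta^{B'}$ is invariant under translation by $e$. With $f=\sum\alpha_if_i$, it follows that

$$H-H_{B'}\ge\tfrac14\int\min\{f(x),f(x+e)\}\,|\eta(x+e)-\eta(x)|^2dx.\tag{7}$$

Suppose $|e|=1$ and that $f,\eta_i,\eta_j$ are bounded below on a ball of radius 2. Then (7) is at least a constant times the squared gradient of the affine function $\log(f_i/f_j)(x+e)-\log(f_i/f_j)(x)$.

For (a), take equal priors and $Z\in R^{m-1}$, and put $t_j=y-j-\frac12$. In class $i$ let $Y\sim N(i,1)$. Given $Y=y$, let $Z$ be normal with identity covariance, its $j$th coordinate having mean $\epsilon t_j$ for $j<i$ and mean $0$ otherwise. Then

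$$\log(f_{j+1}/f_j)=t_j\,(1+\epsilon z_j-\epsilon^2t_j/2).$$

Except with probability $Ce^{-c/\epsilon^2}$, all the second factors are positive and the full and reduced rules agree. This bounds $\Delta_B$. For small $\epsilon$ we may take $\tau=1/(4m)$ and $\kappa=2$.

The kernel of $B'$ contains a unit vector $e=(e_0,\dots,e_{m-1})$. Translation by $e$ changes the $j$th log ratio by an affine function whose $z_j$ and $y$ coefficients are $\epsilon e_0$ and $\epsilon e_j-\epsilon^2e_0$. For some $j$ its gradient has norm at least $c\epsilon$, so (7) proves (a).

For the other parts let $Z\in R^{r+1}$ be independent of $Y$ within each class. Give it the law $N(0,(1-\epsilon)I)$ in class $m$ and $N(0,I)$ otherwise. The kernel of $B'$ contains a unit vector in the $z$ space, so (7) gives $H-H_{B'}\ge c\epsilon^2$ in each case below.

Let $W(z)$ be the log ratio of the two densities of $Z$, and let $\lambda(y)=\log(\alpha_mp_m/\max_{i<m}\alpha_ip_i)$. The two rules differ only where adding $W$ changes the sign of $\lambda$. Hence

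$$\Delta_B\le E\big[|W|\,1\{|\lambda(Y)|\le|W|\}\big],\qquad EW^4\le C\epsilon^4 .$$

For (b), take equal priors and $Y\sim N(i,1)$ in class $i$. Then $\lambda$ has slope at least 1, so $\Delta_B\le C\epsilon^2$.

For (c), take equal priors and give $Y$ the laws $N(-1,1)$, $N(0,\sigma^2)$, $N(1,1)$, with $\sigma$ small. The narrow class covers the boundary between the other two, and (3) holds with fixed $\tau$. The function $\lambda$ tends to $\pm\infty$ and has one zero. There its slope is at least $1/\sigma$ and all $p_i\le1$. Thus $\limsup_{\epsilon\to0}\Delta_B/\epsilon^2\le C\sigma$. Applying (7) near $y=4$ gives a lower bound $c\epsilon^2$ with $c$ independent of $\sigma$.

For (d), take priors $2/3,1/3$ and the same law of $Y$ in both classes. For small $\epsilon$ the first class is always chosen. QED.

**Remark:** Part (c) shows that $\beta=1$ is impossible in Theorem 2 for $m=3$. The best exponent is left open.

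## APPENDIX A

### PROOF OF THEOREM 1

We first show that a small $\Delta_B$ forces the discarded parts of enough matrices $\Sigma_a^{-1}-\Sigma_b^{-1}$ to be nearly of rank one. The rows (5) remove these rank one parts. A second argument then bounds the remaining information loss.

Decision boundaries were used to extract features by Lee and Landgrebe [12]. We reach the boundaries along Gaussian rotation paths, as Kane [11] does for polynomial threshold functions. Finding a dominant range by multiplying by a random vector is the standard device described in [10].

**Notation.** In this appendix $C$ and $1/c$ denote positive numbers bounded by a fixed power of $mκ/\tau$. They may change from line to line. Condition (3) gives $\alpha_i\ge\tau$.

The theorem is affine invariant, so take $\Sigma_1=I_n$ and orthonormal coordinates $x=(y,z)$ with $y=Bx$. Write $\Delta=\Delta_B$, and let $P_i$ denote probability in class $i$. Given $y$, the class $i$ density $q_i$ of $z$ is normal, with mean $u_i(y)=M_iy+u_i(0)$ and covariance $\Gamma_i$. All full, marginal and conditional covariances lie between $\kappa^{-1}I$ and $\kappa I$, and $\|M_i\|\le\kappa^2$.

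Let $\operatorname{tail}(M)$ be the Frobenius distance from $M$ to the matrices of rank at most one. Put

$$D_{ij}(y)=\|\Gamma_i-\Gamma_j\|_F+|u_i(y)-u_j(y)|,$$

$$G_{ij}=\|\Gamma_i-\Gamma_j\|_F+\|M_i-M_j\|_F,\qquad r_{ij}=\|\Gamma_i-\Gamma_j\|_F+\operatorname{tail}(M_i-M_j).$$

Let $\Pi$ be the orthogonal projection onto $\ker B$. The $z$ rows of $\Sigma_i^{-1}$ are $\Gamma_i^{-1}[-M_i,I]$, so those of $\Sigma_i^{-1}-\Sigma_j^{-1}$ are

$$(\Gamma_i^{-1}-\Gamma_j^{-1})[-M_i,I]-\Gamma_j^{-1}[M_i-M_j,0].$$

Thus $A_{ij}=\Pi(\Sigma_i^{-1}-\Sigma_j^{-1})$ satisfies

$$cG_{ij}\le\|A_{ij}\|_F\le CG_{ij},\qquad \operatorname{tail}(A_{ij})\le Cr_{ij}.\tag{8}$$

Finally put $w_i=\alpha_ip_i$, $w_*=\max_iw_i$, and

$$\omega_{ij}=\int\min(w_i,w_j),\qquad\nu_{ij}=\frac{\min(w_i,w_j)}{\omega_{ij}},\qquad\delta(y)=\int\max_i(w_iq_i)\,dz-w_* .$$

Then $\delta\ge0$ and $\int\delta=\Delta$.

We use five standard facts.

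**(F1)** For a nonzero polynomial $Q$ of degree at most two and any log-concave probability measure, $P\{|Q|\le t(EQ^2)^{1/2}\}\le C\sqrt t$, with an absolute constant [2].

**(F2)** Let $Y$ be normal with covariance between $\kappa^{-1}I$ and $\kappa I$. Let $Q(Y)$ be a quadratic with variance $\rho^2$, and let $\xi\ge1$. By Gaussian concentration, each of the bounds

$$|Q-EQ|\le C(\rho\xi+\|\nabla^2Q\|\xi^2),\quad|\nabla Q|\le C(\rho+\|\nabla^2Q\|\xi),\quad|M(Y-EY)|\le C\xi\|M\|_F$$

fails with probability at most $e^{-\xi^2}$. Also $\|\nabla^2Q\|\le C\rho$.

**(F3)** Two jointly normal standard vectors with cross-covariance $(\cos s)I$, $0\le s\le\pi/2$, both lie in a set $A$ with probability at most $P(A)^{2/(1+\cos s)}\le P(A)^{1+s^2/4}$. This is hypercontractivity [13].

**(F4)** A density $e^{-U}$ with $U-|y|^2/(2\kappa)$ convex has covariance at most $\kappa I$ [1].

**(F5)** Let $q=N(u,\Gamma)$ and $q'=N(u',\Gamma')$ have covariances between $\kappa^{-1}I$ and $\kappa I$, and let $D=\|\Gamma-\Gamma'\|_F+|u-u'|$. Direct calculation shows that $KL(q\|q')$ and $\operatorname{Var}_q\log(q'/q)$ lie between $cD^2$ and $CD^2$. Applying (F1) to the log ratio gives $TV(q,q')\ge c\min(1,D)$; compare [6].

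**Lemma 1:** There are $c_1,C_1$ with $c_1C_1\le1$ such that, if $\Delta\le c_1$, then $P_j\{w_j\ge e^{-C_1\Delta}w_*\}\ge\tau/4$ for every $j$.

**Proof:** By (3), the set of $y$ with $P_j(R_j\mid y)\ge\tau/2$ has $w_j$-mass at least $\tau/2$. Remove from it the set where $\delta>4\Delta w_j/\tau$, whose $w_j$-mass is at most $\tau/4$.

At a remaining $y$ choose $i$ with $w_i=w_*$, and let $W=\log(w_jq_j/w_iq_i)$. Under $q_j$,

$$P(W\ge0)\ge\tau/2,\qquad E(1-e^{-W})_+\le\delta/w_j\le4\Delta/\tau .$$

If $32\Delta/\tau^2\le1$, these give $P(0\le W\le32\Delta/\tau^2)\ge\tau/4$. By (F1), $EW^2\le C\Delta^2$. By (F5), $\log(w_i/w_j)=KL(q_j\|q_i)-EW\le C_1\Delta$. Now take $c_1$ small enough. QED.

Assume $\Delta\le c_1$ through Proposition 2. Call class $i$ *leading* at $y$ if $w_i(y)\ge e^{-C_1\Delta}w_*(y)$.

Fix a class $j$ and put $l_i=\log(w_i/w_j)$. Let $Y,Y'$ be independent with density $p_j$ and mean $\bar y$, and set

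$$Y_t=\bar y+(Y-\bar y)\cos t+(Y'-\bar y)\sin t .$$

For every $t$, the vectors $Y_t$ and $Y_{t+\pi/2}$ are independent with density $p_j$. Call class $i$ *active* on $[0,s]$ if $l_i(Y_t)\ge-1$ for some $t\in[0,s]$. A class that is leading somewhere on this path is active.

**Lemma 2:** Let $A\subset A'$, with $h=P_j(A)>0$ and $P_j(A')\le8h$. Fix a list of at most $m^2$ matrices $M$. There are $s\in(0,\pi/2]$, a fixed set $\mathcal T\subset[0,s]$ of at most $C$ points, and an event $\mathcal E$ of probability at least $ch$ on which the following hold.

(a) $Y_0\in A$, and either $Y_s\notin A'$ or $j$ is leading at $Y_s$.

(b) Every active class $i$ has $|\frac d{dt}l_i(Y_t)|\le C/s$ on $[0,s]$, has $l_i(Y_t)\ge-2$ for some $t\in\mathcal T$, and has $\omega_{ij}\ge ch$.

(c) Every listed matrix has $|\frac d{dt}MY_t|\le C\|M\|_F$ on $[0,s]$.

**Proof:** Put $R=\sqrt{\log(e/h)}$ and $s=\min(\pi/2,8/R)$. If $s=\pi/2$, independence and Lemma 1 give (a) probability at least $h\tau/4$. Otherwise $\log(1/8h)\ge R^2/2$. Then (F3) gives $P(Y_0,Y_s\in A')\le8e^{-8}h$, so (a) has probability at least $h/2$.

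We remove at most $20m^2$ events, each of probability at most $\zeta h$, where $\zeta=\tau/(160m^2)$. Fact (F2) will be used with a value $\xi\le CR$ for which $e^{-\xi^2}\le\zeta h$.

Let $\rho_i^2=\operatorname{Var}l_i(Y)$. By (F5), $El_i\le C-c\rho_i^2$. The function $l_i(Y_t)-El_i$ is a trigonometric polynomial of degree two. Apply (F2) at five equally spaced angles and interpolate. Outside the exceptional events, this function and its second derivative are bounded everywhere by $C(\rho_iR+R^2)$. Hence $i$ is inactive if $\rho_i>C_2R$, for a suitable $C_2$.

If $\rho_i\le C_2R$, we may also assume $|\nabla l_i(Y_0)|\le CR$, by (F2). Given such a $Y_0$, the derivative of $l_i(Y_t)$ at zero is centered normal with standard deviation at most $CR$. It is therefore bounded by $CR$, with a larger $C$, outside a part of $\{Y_0\in A\}$ of probability at most $\zeta h$. On $[0,s]$ the derivative is then at most $C(R+R^2s)\le C/s$.

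Choose $\mathcal T$ fine enough that a function with this derivative bound differs by at most 1 from its value at the nearest point of $\mathcal T$. This gives the second assertion of (b). For each $t$,

$$P\{l_i(Y_t)\ge-2\}\le e^2\omega_{ij}/\alpha_j .$$

So for each $i$ with $\omega_{ij}<ch$ we may remove the event that this occurs at some $t\in\mathcal T$. This completes (b).

For (c), the derivative is at most $s|M(Y-\bar y)|+|M(Y'-\bar y)|$. Bound the first term by (F2), using $sR\le8$. Bound the second by Chebyshev's inequality conditionally on $Y_0\in A$. QED.

**Lemma 3:** Let $0<v\le1$ and $\mathcal E'\subset\mathcal E$. Suppose that on $\mathcal E'$ some two classes $a,b$ are leading at a common point of the path, and $D_{ab}(Y_t)\ge v$ throughout $[0,s]$. Then $v^2P(\mathcal E')\le C\Delta$.

**Proof:** By (F5), $TV(q_a,q_b)\ge4c_0v$ along the path, for some $c_0\le1/4$. If $C_1\Delta>c_0v/2$, the conclusion is immediate.

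Otherwise use Lemma 2(b), noting that $w_*$ is always attained by an active class. On a subinterval of length at least $cvs$ we have $\min(w_a,w_b)\ge e^{-c_0v}w_*$. There

$$\delta\ge\min(w_a,w_b)\,(1+TV(q_a,q_b))-w_*\ge2c_0v\,w_j .$$

For every $t$, $\Delta=\alpha_jE[\delta(Y_t)/w_j(Y_t)]$. Average this identity over $[0,s]$. QED.

**Lemma 4:** For $i\ne j$, the density $\nu_{ij}$ is log-concave with covariance at most $\kappa I$. All but at most one of the eigenvalues of this covariance are at least $c$. Also $\int|l_i|\,\nu_{ij}\le C$.

**Proof:** Up to a constant, $U=-\log\nu_{ij}$ is $\max(-\log w_i,-\log w_j)$, so (F4) applies. Take expectations under $\nu_{ij}$, and let $e$ be a unit vector orthogonal to $E\nabla l_i$. Then

$$\partial_eU=-\partial_e\log w_j-1\{l_i<0\}\,\partial_el_i .$$

Both derivatives on the right are affine with gradient at most $2\kappa$, and $\partial_el_i$ has mean zero. Thus $\operatorname{Var}\partial_eU\le C$. Integration by parts gives $\operatorname{Cov}(e^TY,\partial_eU)=1$, so $\operatorname{Var}(e^TY)\ge c$. The minimax principle gives the eigenvalue assertion.

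By symmetry we may suppose that $A=\{l_i\ge0\}$ has $w_j$-mass at least $\omega_{ij}/2$. Apply Lemma 2 with $A'=A$. On $\mathcal E$, class $i$ is active and $l_i(Y_s)\le1$, so $0\le l_i(Y_0)\le C$. Hence $\nu_{ij}\{|l_i|\le C\}\ge c$, and (F1) gives the last assertion. QED.

**Proposition 1:** For every nonempty proper set $S$ of classes there are $a\in S$ and $b\notin S$ such that

$$\omega_{ij}\min(1,r_{ab}^2)\le C\Delta\qquad\text{for all } i\in S,\ j\notin S .$$

**Proof:** Let $v$ be the least value of $\min(1,r_{ab})$ over $a\in S$, $b\notin S$. We may assume $v>0$. Choose $i\in S$, $j\notin S$ with the largest overlap $\omega=\omega_{ij}$. After exchanging $S$ and its complement if necessary, at least half of $\nu_{ij}$ lies in the closed set $A$ where $w_*$ is attained in $S$. Thus $h=P_j(A)\ge\omega/2$.

Consider a pair $a\in S$, $b\notin S$ with $\operatorname{tail}(M_a-M_b)\ge v/2$. Every other such pair has $D_{ab}\ge v/2$ everywhere. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M_a-M_b$. Shrink the component of $u_a-u_b$ along the first left singular vector by the factor $\sigma_2/\sigma_1$, and divide by the tail. This produces an affine map $F$, with linear part $M$, such that

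$$|u_a-u_b|\ge\tfrac v2|F|,\qquad\operatorname{tail}(M)=1,\qquad\|M\|_F\le\sqrt2 .$$

Apply Lemma 2 with $A'=A$ and these matrices. We claim that, for $0<\epsilon<1$,

$$P\big(\mathcal E,\ a\text{ active},\ \min_{[0,s]}|F(Y_t)|\le\epsilon\big)\le Ch\,\epsilon^{1/4}.\tag{9}$$

By Lemma 2(b) it suffices to fix $t_0\in\mathcal T$ and work on the event $l_a(Y_{t_0})\ge-2$. Where $l_a\ge-2$, we have

$$p_j\le C\omega_{aj}\nu_{aj}\le Ch\,\nu_{aj},$$

by the maximality of $\omega$. At the cost of a factor $Ch$, we may therefore give $Y_{t_0}$ the law $\nu_{aj}$, keeping $Y_{t_0+\pi/2}$ independent with density $p_j$.

By Lemma 2(c), the event in (9) implies one of two things. Either $|F(Y_{t_0})|\le C\epsilon^{1/4}$, or $|F(Y_t)|\le C\epsilon$ at some multiple $t\in[0,s]$ of $\epsilon$ with $|t-t_0|\ge\epsilon^{1/4}$.

Lemma 4 gives $E|F(Y_{t_0})|^2\ge c\operatorname{tail}(M)^2=c$. By (F1), the first alternative has probability at most $C\epsilon^{1/4}$.

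For the second, a normal vector $N$ with any mean and covariance eigenvalues $x_1\ge x_2\ge\cdots$ satisfies

$$P(|N|\le d)\le e\,Ee^{-|N|^2/d^2}\le e\prod_l(1+2x_l/d^2)^{-1/2}\le\frac{2d^2}{\sum_{l\ge2}x_l}.$$

The last step uses $\sum_{l<l'}x_lx_{l'}\ge\frac12(\sum_{l\ge2}x_l)^2$. Given $Y_{t_0}$, the vector $F(Y_t)$ is normal with $\sum_{l\ge2}x_l\ge c\sin^2(t-t_0)\ge c\epsilon^{1/2}$. Each of the at most $3/\epsilon$ values of $t$ thus contributes at most $C\epsilon^{3/2}$. This proves (9).

Choose $\epsilon=c$ so small that the events (9) together cover at most half of $\mathcal E$, and let $\mathcal E'$ be the remainder. Let $T$ be the last time in $[0,s]$ at which $Y_T\in A$. Some $a\in S$ is leading at $Y_T$. So is some $b\notin S$: by continuity if $T<s$, and by Lemma 2(a) if $T=s$. On $\mathcal E'$ this pair has $D_{ab}\ge\epsilon v/2$ along the whole path. Lemma 3 gives $hv^2\le C\Delta$. QED.

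**Proposition 2:** With $\mathcal G=\sum_{i<j}\omega_{ij}\min(1,G_{ij}^2)$, we have $I-I_B\le C(\Delta+\mathcal G)$.

**Proof:** Let $i(y)$ be the least index attaining $w_*(y)$, and put $A_{j,v}=\{y:|u_{i(y)}(y)-u_j(y)|>v\}$. We first show that

$$v^2P_j(A_{j,v})\le C(\Delta+\mathcal G),\qquad0<v\le1.\tag{10}$$

If the left side is not identically zero, choose $v$ at which it is at least half its supremum. Then $A=A_{j,v}$ and $A'=A_{j,v/2}$ satisfy the hypothesis of Lemma 2. Apply that lemma with the matrices $M_i-M_j$.

We may assume that $hv^2$ exceeds $\mathcal G$ by a large factor $C$, since otherwise (10) holds. An active class has $\omega_{ij}\ge ch$, so its $G_{ij}$ is then a small multiple of $v$. By Lemma 2(c), the function $F_i(t)=u_i(Y_t)-u_j(Y_t)$ varies by at most $v/(16m)$ on $[0,s]$ for every active $i$.

Join two classes if they are leading at a common point of the path. The closed sets $\{t:w_i(Y_t)=w_*(Y_t)\}$ cover $[0,s]$, so $i(Y_0)$ is connected to $i(Y_s)$. Now $|F_{i(Y_0)}(0)|>v$. By Lemma 2(a), either $|F_{i(Y_s)}(s)|\le v/2$, or $i(Y_s)$ is connected to $j$, for which $F_j=0$.

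A connecting chain needs at most $m-1$ edges. One of them, say $a,b$, has $|F_a(0)-F_b(0)|\ge v/(2m)$. Thus $D_{ab}\ge v/(4m)$ along the path, and Lemma 3 proves (10).

Next,

$$I-I_B=\int\sum_jw_j\,KL(q_j\|\bar q)\,dy,\qquad\bar q=\sum_j\eta_j^Bq_j,$$

and replacing $\bar q$ by another density can only increase the integrand. Fix $y$ and let $i=i(y)$. Let $N$ be the set of $j$ with $D_{ij}^2\le1+\log(w_i/w_j)$, and let $\eta_N=\sum_{j\in N}\eta_j^B$. Replace $\bar q$ by $\eta_Nq_i+\sum_{j\notin N}\eta_j^Bq_j$.

The divergence is then at most $CD_{ij}^2+\log(1/\eta_N)$ for $j\in N$, and at most $\log(mw_i/w_j)$ otherwise. Since $\eta_N\log(1/\eta_N)\le\sum_{j\notin N}\eta^B_j$, we obtain

$$I-I_B\le C\sum_{i<j}\omega_{ij}\int\min\{D_{ij}^2,\ 1+|\log(w_i/w_j)|\}\,\nu_{ij}.$$

Let $\bar u_{ij}$ be the mean of $u_i-u_j$ under $\nu_{ij}$. By Lemma 4, the mean squared deviation from $\bar u_{ij}$ is at most $\kappa G_{ij}^2$, and

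$$I-I_B\le C\sum_{i<j}\omega_{ij}\min(1,\ G_{ij}^2+|\bar u_{ij}|^2).$$

Terms with $|\bar u_{ij}|^2\le8\kappa G_{ij}^2$ are at most $C\mathcal G$. For any other term, Chebyshev's inequality gives $|u_i-u_j|>|\bar u_{ij}|/2$ on at least half of $\nu_{ij}$. With $v=\min(1,|\bar u_{ij}|/4)$, the triangle inequality then gives

$$\omega_{ij}/2\le P_i(A_{i,v})+P_j(A_{j,v}).$$

By (10), this term is at most $C(\Delta+\mathcal G)$. QED.

**Proof of Theorem 1:** If $\Delta>c_1$, use $I-I_{B^+}\le\log m$. Otherwise $\Delta_{B^+}\le\Delta\le c_1$, and the propositions apply to both matrices. Dependent rows of $B^+$ may be deleted, and the case of rank $n$ is trivial. Mark quantities belonging to $B^+$ with a plus sign.

Write $A_{ab}=de^T+Q$, where $de^T$ is a best rank one approximation, $|e|=1$ and $Qe=0$. By (5), $\Pi^+A_{ab}g=0$. Therefore

$$|\Pi^+d|\le|Qg|/|e^Tg| .$$

The numerator and denominator are independent, $E|Qg|\le\|Q\|_F$, and $P(|e^Tg|<x)\le x$. So the ratio exceeds $m^2\|Q\|_F/\gamma$ with probability at most $\gamma/m^2$. Since $A^+_{ab}=\Pi^+A_{ab}$, it follows from (8) that, with probability at least $1-\gamma$,

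$$G^+_{ab}\le C\gamma^{-1}r_{ab}\qquad\text{for all } a,b.\tag{11}$$

Fix $i\ne j$. Join $a$ to $b$ when $\omega_{ij}\min(1,r_{ab}^2)\le C\Delta$, with the constant of Proposition 1. By that proposition, an edge leaves every set containing $i$ but not $j$. Hence a chain of edges joins $i$ to $j$. The triangle inequality and (11) give

$$\omega_{ij}\min\{1,(G_{ij}^+)^2\}\le C\gamma^{-2}\Delta .$$

Appending features cannot increase $\omega_{ij}$, so $\mathcal G^+\le C\gamma^{-2}\Delta$. Proposition 2 for $B^+$, together with (2), proves (6). QED.

## APPENDIX B

### PROOFS OF THEOREMS 2 AND 3

**Proof of Theorem 2:** Constants now depend only on $m,\tau$. If $\Delta=\Delta_B=0$, apply Theorem 1 with any valid $\kappa$. Otherwise put $L=4mC_0+2$ and $\epsilon_r=\Delta^{L^{r-m}}$ for $r=0,\dots,m$.

At level $r$, join $i$ to $j$ if $\Omega_{ij}=\int\min(\alpha_if_i,\alpha_jf_j)\ge\epsilon_r$. These $m+1$ graphs increase, so two consecutive ones, at levels $r$ and $r+1$, have the same components. Call the components clusters and put $\epsilon=\epsilon_r$. Then $\Delta\le\epsilon^L$, and the sum $\Omega$ of the overlaps between different clusters is at most $m^2\epsilon^L$.

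If a linear function of $X$ has standard deviations $\sigma,\sigma'$ in classes $i,j$, then $\Omega_{ij}\le\int\sqrt{f_if_j}\le(2\sigma'/\sigma)^{1/2}$. Each cluster $S$, regarded as a mixture in its own right, therefore satisfies (4) with $\kappa=(4\epsilon^{-4})^m$. It also satisfies (3).

Let $\alpha_S$ be the probability of $S$, and let $\Delta_S$ be its loss under $B$. We have

$$PCC_B\le\sum_S\int\max_{i\in S}w_i\le\sum_S\int\max_{i\in S}\alpha_if_i\le PCC+\Omega .$$

The middle gap shows that $\sum\alpha_S\Delta_S\le\Delta+\Omega$. The first gap shows that the reduced Bayes rule selects the wrong cluster with probability at most $m(\Delta+\Omega)$. By Fano's inequality, the conditional entropy of the cluster given $BX$ is at most $C\epsilon^{L/2}$.

For each cluster append the $|S|-1$ rows supplied by Theorem 1 with $\gamma=1/2$. This adds at most $m-1$ rows. The chain rule for information gives

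$$I-I_{B'}\le C\epsilon^{L/2}+C\epsilon^{-4mC_0}\epsilon^L\le C\epsilon\le C\Delta^{L^{-m}}.\qquad\text{QED.}$$

**Lemma 5:** Let $Q$ be a quadratic in a standard normal vector. Suppose that $EQ^2$ is bounded above, and that $\operatorname{Var}Q$, $P(Q\ge0)$ and $P(Q\le0)$ are bounded below. Then $P(|Q|\le v)\le Cv\log(1/v)$ for $0<v\le1/2$, where $C$ depends only on these bounds.

**Proof:** Diagonalize $Q$ as a constant plus $\sum(\lambda_lx_l^2+b_lx_l)$, ordered so that the variances $v_l=2\lambda_l^2+b_l^2$ decrease. Its characteristic function has modulus

$$\prod_l(1+4\lambda_l^2t^2)^{-1/4}\exp\Big(-\frac{b_l^2t^2}{2(1+4\lambda_l^2t^2)}\Big)\le\prod_l(1+2v_lt^2)^{-1/4}.$$

If $v_1\le\frac12\operatorname{Var}Q$, this is at most $\min(1,C/|t|)$. Esseen's inequality [7] bounds $P(|Q|\le v)$ by $Cv$ times the integral of the modulus over $|t|\le1/v$, which proves the claim in this case.

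Otherwise let $\Xi=(\partial_1Q)^2-4\lambda_1Q$, a quadratic that does not involve $x_1$. With probability at least $c$ we have $\lambda_1Q\le0$, and then $\Xi\ge(2\lambda_1x_1+b_1)^2$. Since $v_1\ge c$, it follows that $E\Xi^2\ge c$.

Given the other coordinates, $P(|Q|\le v)\le Cv(|\Xi|+v)^{-1/2}$. When $|\Xi|\le Cv$ this follows from (F1). When $|\Xi|$ is larger, $(\partial_1Q)^2\ge|\Xi|/2$ on $\{|Q|\le v\}$, and $Q$ has at most two monotone pieces in $x_1$. Finally (F1) gives $E(|\Xi|+v)^{-1/2}\le C\log(1/v)$. QED.

**Proof of Theorem 3:** Constants now depend only on $m,\tau,J$. The bound on the divergences implies (4) and bounds $\|\Psi\|_F$. For any $B$ put $d=\|\Pi\Psi\|_F$. We claim that

$$cd^2\le H-H_B\le I-I_B\le Cd^2,\qquad\Delta_B\le C\psi(d^2).\tag{12}$$

We have $\Sigma_j^{-1}-I_n=-(\Sigma_j-I_n)\Sigma_j^{-1}$, and the $z$ part of $\mu_j$ is $u_j(0)+M_jB\mu_j$. By (8), $d$ is therefore comparable to $\sum_j(G_{1j}+|u_j(0)|)$. Writing $E_i$ for expectation in class $i$, we get

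$$\sum_jE_1D_{1j}^2\ge cd^2,\qquad E_iD_{ab}^4\le Cd^4 .$$

Hence $I-I_B\le\sum_j\alpha_jE_jKL(q_j\|q_1)\le Cd^2$.

Put $L_{ij}=\log(\eta_i/\eta_j)$ and $W_{ij}=L_{ij}-\log(\eta_i^B/\eta_j^B)=\log(q_i/q_j)$. By (F5), the full and reduced log ratios with class 1 have bounded second moments under $P_1$. So with $P_1$-probability at least $3/4$ all posterior probabilities exceed $c$, and then $|\eta-\eta^B|\ge c|W_{1j}|$. By (F1) and (F5),

$$H-H_B\ge cE_1W_{1j}^2\ge cE_1D_{1j}^2\qquad\text{for every } j .$$

This proves the first part of (12).

Where the full rule chooses $i$ and the reduced rule chooses $j$, we have $0\le L_{ij}\le W_{ij}$ and $\alpha_if_i-\alpha_jf_j\le\alpha_if_iL_{ij}$. Thus

$$\Delta_B\le\sum_{i\ne j}E_i\big[|W_{ij}|\,1\{|L_{ij}|\le|W_{ij}|\}\big].$$

Lemma 5 applies to $L_{ij}$ under $P_i$. Its moment bounds follow from (F5). Condition (3) gives $P_i(L_{ij}\ge0)\ge\tau$ and $P_j(L_{ij}\le0)\ge\tau$, and the latter implies $P_i(L_{ij}\le0)\ge c$ because $KL(f_j\|f_i)\le J$.

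We may assume that $d$ is small and positive. Since $E_iW_{ij}^2\le Cd^2$, (F2) gives $|W_{ij}|\le v=Cd\log(1/d)$ except with probability $d^2$. The exceptional event contributes at most $Cd^2$, by the Cauchy–Schwarz inequality. The rest contributes at most $Cv^2\log(1/v)$. This proves (12).

The minimum of $d^2$ over matrices of rank at most $r$ is $T_r$, attained at $B_r$. Hence $\Delta_k^*\le C\psi(T_k)$. For any $k\times n$ matrix $B$, Theorem 1 and (12) give a $B^+$ with

$$cT_{k+m-1}\le H-H_{B^+}\le C\Delta_B .$$

Taking the infimum proves the lower bound on $\Delta_k^*$. Applying (12) to $B_{k+m-1}$ gives the remaining assertions. QED.
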